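\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\title{When Is the Reachability Set Envelope Between Collocation Nodes Empty?\\ A Curvature Threshold and Sharp Order Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path constraints can be checked between two nodes of a direct method by examining the envelope of all trajectories that join them. Such a check says nothing when no trajectory joins the nodes, and this paper asks when that happens. For planar curvature bounded paths at constant speed, discretized by the trapezoidal rule on intervals no longer than half a turning circle, we give an exact criterion. The envelope is empty whenever the average of the two nodal controls reaches half of the bound, and under refinement the threshold tends to $\frac{4}{\sqrt3}\cos\frac{5\pi}{18}-1\approx0.4845$. For general smooth dynamics, suppose that the linearization has controllability index at most $r$, that the nodes and the coefficients of the control polynomials range over a compact set, and that the control keeps a margin which vanishes with the step size. Then the nodes of every Runge--Kutta scheme of order at least $2r-1$ are exactly reachable on fine meshes. For control affine dynamics, order $\max\{r,2r-3\}$ suffices. Every collocation scheme of lower order fails on an explicit system. Moreover, at a generic step of a single-input control affine system with $n$ states, collocation of order at most $2n-7$ gives an empty envelope on all sufficiently short intervals, under any fixed control bound.
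\end{abstract}

\section{Introduction}

Direct methods are a standard tool for onboard guidance and for the planning of vehicle trajectories. They compute the state at finitely many \emph{nodes} and impose the path constraints there, so the motion between the nodes needs a separate argument~\cite{dueri}. Bae, Bai, Lee and Lee~\cite{bae} proposed a geometric one. They study the \emph{envelope}, which is the region swept by all curvature bounded paths of prescribed length that join two adjacent nodes. They show that its boundary is reached by paths of at most five circular and straight pieces, and they refine a trapezoidal mesh until a cover of the envelope clears the forbidden regions.

This argument takes for granted that some path joins the nodes. However, the nodes satisfy the discretized dynamics, whereas the envelope is defined by the exact dynamics. An empty envelope clears every obstacle and certifies nothing. We therefore ask: \emph{when is the envelope between two adjacent nodes nonempty?} Equivalently, when can a change of the control remove the truncation error exactly? Convergence of the scheme does not decide this, because the reachability set shrinks together with the error.

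Our answer has three parts.
\begin{enumerate}
\item For the constant-speed vehicle and the trapezoidal rule used in~\cite{bae}, Theorem~\ref{thm:trap} gives an exact criterion on intervals no longer than half a turning circle. Less than half of the turning authority can be used, however fine the mesh. Theorem~\ref{thm:quad} gives the sharp degree of quadrature exactness that guarantees all of it in the limit.
\item For smooth dynamics, consider a compact family of steps whose linearization has controllability index at most $r$. Theorem~\ref{thm:suff} shows that, on short intervals, a vanishing correction of the control reaches the next node if the order of the scheme is at least
\begin{equation}\label{eq:nu}
\nu=\begin{cases}\max\{r,\,2r-3\}&\text{for control affine dynamics},\\ 2r-1&\text{for general dynamics}.\end{cases}
\end{equation}
By Theorem~\ref{thm:nec}, no collocation scheme of lower order has this property.
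\item Failure is not confined to special examples. For a single-input control affine system satisfying two rank conditions, Theorem~\ref{thm:limit} identifies, up to its boundary, the convex set of principal errors that the control can absorb. With $n$ states and order at most $2n-7$, the error of a collocation scheme generically lies outside this set (Corollary~\ref{cor:generic}).
\end{enumerate}

Several lines of earlier work are close to ours. Error estimates for discretized control systems~\cite{veliov,hager} bound the distance between discrete and exact solutions, while our question is whether that distance can be zero. Corless and Kaya~\cite{corless} pass a curve through the nodes of an ODE solver with a minimal residual. Their residual acts on every state equation, which corresponds to $r=1$. A recent certified planner~\cite{shi} notes that a certificate for the executed motion would need a bound on the integration error and its propagation. For curvature bounded paths, the reachability set is described in~\cite{patsko} and the feasible lengths in~\cite{chen}. Our Lemma~\ref{lem:chord} is a symmetric special case of those results, for which we give a short direct proof.

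The order $r$ is what linear theory would predict, in view of the cost of fast controls found by Seidman~\cite{seidman}. Small-time limit shapes of linear reachability sets are studied in~\cite{goncharova}. The larger order $2r-3$ is caused by a quadratic drift of fixed sign. This drift is well known as an obstruction to local controllability when the linearization is \emph{not} controllable~\cite{sussmann,beauchard}, and it shapes the reachability set along abnormal trajectories~\cite{trelat}. Here the linearization is controllable, but on a short interval it is weak enough for the drift to compete with it. We isolate the drift by the classical transformation of Goh~\cite{goh}. To our knowledge, neither the curvature threshold nor the order conditions~\eqref{eq:nu} have appeared before.

Section~\ref{sec:form} fixes the discretization and defines the envelope. Section~\ref{sec:dubins} treats curvature bounded paths and Section~\ref{sec:order} general dynamics. Section~\ref{sec:alg} applies the results to mesh refinement, Section~\ref{sec:demo} gives examples, and Section~\ref{sec:concl} concludes.

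\section{Direct Formulation and the Envelope}\label{sec:form}

Consider the dynamics
\begin{equation}\label{eq:dyn}
\dot z=f(z,u,t),\qquad z\in\R^n,\quad u\in U\subset\R^m,
\end{equation}
where $f$ is $C^\infty$ on $\R^n\times\R^m\times\R$. The dynamics is \emph{control affine} if $f=f_0(z,t)+\sum_i u_if_i(z,t)$. Controls are bounded measurable functions, and are \emph{admissible} if they take values in $U$. All controls that we construct are piecewise smooth, so the results also hold for the piecewise $C^1$ controls of~\cite{bae}.

On a mesh interval $[t_j,t_{j+1}]$ of length $h$, a direct method represents the control by a polynomial $\bar u$ in $t-t_j$ of degree at most $d$. For collocation, $\bar u$ may be taken to interpolate the stage controls. We call the triple $(t_j,z_j,\bar u)$ a \emph{step}; steps form a finite-dimensional space. The next node is given by a Runge--Kutta scheme with $c_i=\sum_ka_{ik}$:
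\begin{equation}\label{eq:rk}
F_i=f\Big(z_j+h\sum_ka_{ik}F_k,\ \bar u(c_ih),\ t_j+c_ih\Big),\qquad z_{j+1}=z_j+h\sum_i\omega_iF_i .
\end{equation}
For an implicit scheme we take the solution that stays bounded as $h\to0$. Let $\bar z$ be the exact response to $\bar u$ from $z_j$. If the scheme has order $p\ge1$, then
\begin{equation}\label{eq:lte}
z_{j+1}-\bar z(t_{j+1})=Eh^{p+1}+O(h^{p+2}),
\end{equation}
uniformly on compact sets of steps. The \emph{principal error} $E$ is a polynomial in finitely many derivatives of $f$ and $\bar u$ at the step. A collocation scheme has the same order as its quadrature rule, so if its order is exactly $p$, the rule is not exact for $t^p$. These facts can be found in~\cite[Chapter II]{hairer}. For collocation schemes, \emph{order} will mean the exact order.

\begin{defn}
The \emph{envelope} $\mathcal B_j$ is the union of the images $z([t_j,t_{j+1}])$ of all trajectories of~\eqref{eq:dyn} with admissible control, $z(t_j)=z_j$ and $z(t_{j+1})=z_{j+1}$.
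\end{defn}

All envelopes of a discrete solution are nonempty if and only if one admissible trajectory passes through all of its nodes at the mesh times.

\section{Envelope of Curvature Bounded Paths Between Nodes}\label{sec:dubins}

In this section the state consists of a position $\alpha\in\mathbb C$ and a heading $\gamma$, and time is arc length:
\begin{equation}\label{eq:dubins}
\dot\alpha=e^{\ii\gamma},\qquad\dot\gamma=u,\qquad|u|\le\kappa .
\end{equation}
Up to scaling, $\mathcal B_j$ is then the envelope of~\cite{bae}. That paper prescribes the final heading modulo $2\pi$, and the results of this section hold under either convention. We write $H=\kappa h$.

\subsection{Symmetric End Conditions}

\begin{lem}\label{lem:chord}
Let $\kappa=1$, $0<H\le\pi$, $0\le\phi\le H/2$ and $\ell\ge0$. A path of length $H$ from $(\alpha,\gamma)=(0,-\phi)$ to $(\ell,\phi)$ exists if and only if
\begin{equation}\label{eq:chord}
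4\sin\Big(\frac H4+\frac\phi2\Big)-2\sin\phi\ \le\ \ell\ \le\ H-2\phi+2\sin\phi .
\end{equation}
\end{lem}

\begin{proof}
Suppose that a path exists. Its total turning is at most $\pi$ in absolute value. Thus it equals $2\phi$, unless $H=2\phi=\pi$ and the path is a clockwise semicircle. That semicircle ends at $\alpha=-2$ and is excluded.

Let $[c-R,c+R]$ be the range of $\gamma$, and let $\sigma(A)$ be the time that $\gamma$ spends in a set $A$. The heading takes every value in $(-\phi,\phi)$ at least once, and almost every other value in its range at least twice. Since $|\dot\gamma|\le1$,
\[
\sigma=\big(2\cdot\mathbf 1_{[c-R,c+R]}-\mathbf 1_{[-\phi,\phi]}\big)\,d\gamma+\sigma'
\]
for a nonnegative measure $\sigma'$ on the range. Put $M=H/4+\phi/2\le\pi/2$. The mass of $\sigma'$ is $H-4R+2\phi=4(M-R)$, so $R\le M$. Therefore
\[
\ell\ge\ell\cos c=\int_0^H\cos(\gamma-c)\,dt\ge4\sin R-2\sin\phi\cos c+4(M-R)\cos R\ge4\sin M-2\sin\phi,
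\]
where the last step uses the concavity of the sine. Also,
$H-\ell=\int(1-\cos\gamma)\,d\sigma\ge\int_{-\phi}^{\phi}(1-\cos\gamma)\,d\gamma$, which is the upper bound.

Conversely, let $\gamma^-$ move at unit rate from $-\phi$ to $-M$, then to $M$, and then to $\phi$. Let $\gamma^+$ move at unit rate from $-\phi$ to $0$, rest for a time $H-2\phi$, and then move to $\phi$. These headings attain the two bounds in~\eqref{eq:chord}. Each convex combination of them is $1$-Lipschitz and odd about $t=H/2$, so the corresponding path ends on the real axis. By continuity, every $\ell$ between the bounds is attained.
\end{proof}

\subsection{The Threshold of the Trapezoidal Rule}

Applied to~\eqref{eq:dubins}, the trapezoidal rule reads
\begin{equation}\label{eq:trap}
\gamma_{j+1}-\gamma_j=\frac h2(u_j+u_{j+1}),\qquad
\alpha_{j+1}-\alpha_j=\frac h2\big(e^{\ii\gamma_j}+e^{\ii\gamma_{j+1}}\big),
\end{equation}
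with $|u_j|,|u_{j+1}|\le\kappa$. The fraction of the turning authority used on the interval is $\rho=|u_j+u_{j+1}|/(2\kappa)$.

\begin{thm}\label{thm:trap}
Let $0<H\le\pi$. The equation
\[
H\cos\frac{\rho H}2+2\sin\frac{\rho H}2=4\sin\frac{(1+\rho)H}4
\]
has exactly one root $\rho_H$ in $[0,1]$, and the envelope between the nodes~\eqref{eq:trap} is nonempty if and only if $\rho\le\rho_H$. Moreover, $0<\rho_H<1/2$ and
\[
\lim_{H\to0}\rho_H=\frac4{\sqrt3}\cos\frac{5\pi}{18}-1=0.48445\ldots
\]
\end{thm}

\begin{proof}
After scaling and an isometry of the plane, the nodes are those of Lemma~\ref{lem:chord}, with $\phi=\rho H/2$ and $\ell=H\cos\phi$. The upper bound in~\eqref{eq:chord} always holds, because
$H(1-\cos\phi)\ge2\phi(1-\cos\phi)\ge2\phi-2\sin\phi$.
Hence the envelope is nonempty if and only if
\[
F(\phi)\equiv H\cos\phi+2\sin\phi-4\sin(H/4+\phi/2)\ge0 .
\]
On $[0,H/2]$ we have $\cos\phi+\sin\phi\ge1$, and so
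\[
F''=-H\cos\phi-2\sin\phi+\sin(H/4+\phi/2)\le-\min\{H,2\}+\min\{H/2,1\}<0 .
\]
Furthermore, $F(0)=H-4\sin(H/4)>0$. At $a=H/4<1$, which corresponds to $\rho=1/2$, the alternating Taylor bounds give
\[
F(a)=4a\cos a+2\sin a-4\sin\frac{3a}2\le-\frac{a^3}{12}-\frac{67a^5}{960}+\frac{243a^7}{17920}<0 .
\]
By concavity, $F$ has a single zero in $[0,H/2]$. This zero lies in $(0,H/4)$, and $F$ is positive before it and negative after it.

Finally, uniformly in $\rho\in[0,1]$,
\[
96H^{-3}F(\rho H/2)=1+3\rho-9\rho^2-3\rho^3+O(H^2).
\]
The cubic has exactly one root in $[0,1]$, and $\rho_H$ converges to it. The substitution $\rho=\frac4{\sqrt3}\cos\vartheta-1$ turns the cubic equation into $\cos3\vartheta=-\sqrt3/2$, and the root in $[0,1]$ is given by $\vartheta=5\pi/18$.
\end{proof}

\begin{cor}\label{cor:never}
Suppose that a problem prescribes the total length $L$ and a net heading change of at least $\kappa L/2$ in absolute value. On every mesh whose intervals are no longer than $\pi/\kappa$, every feasible point of the trapezoidal discretization has an empty envelope.
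\end{cor}

\begin{proof}
The average of $\rho$ over the intervals, weighted by their lengths, is at least $1/2$.
\end{proof}

\begin{rem}
The obstruction depends on the length being prescribed. If $\phi>0$ and $2\tan\phi\le H$, an admissible circular arc joins the two nodes. Its length is $h\phi\cot\phi<h$, so it arrives early and is not among the paths that define the envelope.
\end{rem}

\subsection{Quadrature Rules That Recover the Full Curvature Range}

Now let the heading $\bar\gamma(t)=\gamma_j+\int_0^t\bar u$ be integrated exactly, and let
\begin{equation}\label{eq:quad}
\gamma_{j+1}=\bar\gamma(h),\qquad\alpha_{j+1}=\alpha_j+h\sum_i\omega_ie^{\ii\bar\gamma(c_ih)} .
\end{equation}
Every collocation scheme with more than $d$ stages takes this form. Supremum norms are taken over the mesh interval.

\begin{thm}\label{thm:quad}
Suppose that the quadrature rule is exact for polynomials of degree $2d+2$. There are $C,H_0>0$, depending only on $d$ and the rule, such that the envelope between the nodes~\eqref{eq:quad} is nonempty whenever $H\le H_0$ and $\|\bar u\|_\infty\le(1-CH^2)\kappa$.

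Exactness in degree $2d+1$ is not enough. For the Gauss rule with $d+1$ points, and for any $h$ and $\kappa$, there are arbitrarily small controls $\bar u$ with empty envelope.
\end{thm}

\begin{proof}
The case $\bar u=0$ is trivial. Otherwise put $\epsilon=h\|\bar u\|_\infty\le H$ and write $\bar\gamma(hs)=\gamma_j+\epsilon v(s)$. Then $v$ belongs to the compact set $\mathcal V$ of polynomials of degree at most $d+1$ with $v(0)=0$ and $\max_{[0,1]}|v'|=1$. The function
\[
\Gamma_\epsilon(x)=\Big(\frac{\sin\epsilon x}\epsilon,\ \frac{1-\cos\epsilon x}{\epsilon^2}\Big)=\Big(x,\frac{x^2}2\Big)+O(\epsilon^2)
\]
extends smoothly to $\epsilon=0$. For $a\in\R^2$ put $v_a=v+s(1-s)(a_1+a_2v)$. The heading $\gamma_j+\epsilon v_a(t/h)$ has the correct end values. Since $\sum\omega_i=1$, it produces the position $\alpha_{j+1}$ exactly when
\[
\int_0^1\Gamma_\epsilon(v_a(s))\,ds-\sum_i\omega_i\Gamma_\epsilon(v(c_i))=0 .
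\]
At $a=0$ the left side is $O(\epsilon^2)$, because the rule is exact for $v$ and $v^2$. At $a=0$ and $\epsilon=0$, its Jacobian in $a$ is the Gram matrix of $1$ and $v$ with weight $s(1-s)$. This matrix is positive definite, uniformly on $\mathcal V$. The implicit function theorem and compactness give a solution with $|a|=O(\epsilon^2)$ for all small $\epsilon$. The resulting control is bounded by $(1+C\epsilon^2)\|\bar u\|_\infty$ for a constant $C$, and this is at most $(1+CH^2)(1-CH^2)\kappa\le\kappa$.

For the second claim, let $\bar\gamma$ be the polynomial of degree $d+1$ that equals $0$ at $t=0$ and a small $\epsilon>0$ at all Gauss points. Then $\alpha_{j+1}-\alpha_j=he^{\ii\epsilon}$. The only path of length $h$ with this chord is a segment, and its initial heading is wrong.
\end{proof}

Thus piecewise linear controls can be kept, provided that the position is integrated by, for example, the three-point Gauss rule.

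\section{Order Conditions for General Dynamics}\label{sec:order}

\subsection{The Auxiliary System and the Quadratic Drift}

Fix a step and measure time from $t_j$. Let $P_t(\xi)$ be the response to $\bar u$ at time $t$ from the initial state $z_j+\xi$. Under the control $\bar u+w$, the substitution $z=P_t(\xi)$ gives
\begin{equation}\label{eq:pull}
\dot\xi=\big(\partial_\xi P_t\big)^{-1}\big[f(P_t(\xi),\bar u+w,t)-f(P_t(\xi),\bar u,t)\big],\qquad\xi(0)=0 .
\end{equation}
The right side is smooth for small $t$ and $\xi$, and vanishes for $w=0$. By~\eqref{eq:lte}, the control $\bar u+w$ reaches the next node if and only if
\begin{equation}\label{eq:target}
\xi(h)=\delta\equiv P_h^{-1}(z_{j+1})=h^{p+1}\big(E+O(h)\big).
\end{equation}
Let the $n\times m$ matrix $g(t)$ be the derivative in $w$ of the right side of~\eqref{eq:pull} at $\xi=0$, $w=0$. Put $b_k=g^{(k)}(0)$.

\begin{defn}
The \emph{controllability index} of a step is the least $r$ such that $[b_0\ \cdots\ b_{r-1}]$ has rank $n$.
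\end{defn}

This is the rank condition of Silverman and Meadows~\cite{silverman} for the linearization along $\bar z$. For $\dot z=Az+Bu$ we have $b_k=(-A)^kB$.

In the control affine case, \eqref{eq:pull} has the form $\dot\xi=\sum_iw_iG_i(t,\xi)$. The following lemma describes the effect of one input. Subscripts $t$, $\xi$, $\zeta$ denote partial derivatives in the lemma and its proof, and $[X,Y]=Y_\xi X-X_\xi Y$.

\begin{lem}\label{lem:goh}
Let $G$ be smooth near $(0,0)$. Consider $\dot\xi=w(t)G(t,\xi)$ on $[t',t'']\subset[0,h]$, with scalar $w$ and $\xi(t')=\xi'$. Put
\[
W(t)=\int_{t'}^tw,\qquad Q=\int_{t'}^{t''}W^2,\qquad D=[G_t,G](t',\xi') .
\]
If $h$, $|\xi'|$ and $\|W\|_\infty$ are small enough, then the solution exists and
\begin{equation}\label{eq:goh}
\xi(t'')=\xi'+\int_{t'}^{t''}w(t)G(t,\xi')\,dt+\frac Q2D+O\big((h+\|W\|_\infty)Q+W(t'')^2\big).
\end{equation}
The constants depend only on the domain of $G$ and on bounds for finitely many of its derivatives.
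\end{lem}

\begin{proof}
Let $\Psi(t,\tau,\zeta)$ be the flow from $\zeta$, for time $\tau$, of the frozen field $G(t,\cdot)$. The substitution $\xi=\Psi(t,W(t),\zeta)$ gives $\dot\zeta=-\Psi_\zeta^{-1}\Psi_t$ and $\zeta(t')=\xi'$. Since
$\Psi=\zeta+\tau G+\frac{\tau^2}2G_\xi G+O(\tau^3)$, and this expansion may be differentiated in $t$ and $\zeta$, we obtain
\[
\dot\zeta=-WG_t(t,\zeta)+\frac{W^2}2[G_t,G](t,\zeta)+O(|W|^3).
\]
In particular, the solution exists and $|\zeta-\xi'|\le C\int|W|\le C\sqrt{hQ}$. Replacing $\zeta$ by $\xi'$ in the first term, and $(t,\zeta)$ by $(t',\xi')$ in the second, changes the integral by $O(hQ)$. Hence
\[
\zeta(t'')=\xi'-\int_{t'}^{t''}WG_t(t,\xi')\,dt+\frac Q2D+O\big((h+\|W\|_\infty)Q\big).
\]
Moreover,
\[
\xi(t'')=\zeta(t'')+W(t'')G(t'',\xi')+O\big(W(t'')^2+|W(t'')|\sqrt{hQ}\big),
\]
and $|W(t'')|\sqrt{hQ}\le W(t'')^2+hQ$. An integration by parts gives~\eqref{eq:goh}.
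\end{proof}

\subsection{Sufficiency of the Order Conditions}

\begin{thm}\label{thm:suff}
Let $\mathcal K$ be a compact set of steps with controllability index at most $r$, and let the scheme have order $p\ge\nu$, where $\nu$ is given by~\eqref{eq:nu}. There are $C,h_0>0$ with the following property. For every step in $\mathcal K$ and every $h\le h_0$, some smooth $w$ with support inside the mesh interval and
\[
\|w\|_\infty\le Ch^{p+1-r}
\]
makes $\bar u+w$ steer $z_j$ exactly to $z_{j+1}$. In particular, $\mathcal B_j\ne\emptyset$ if $U$ contains the closed ball of radius $Ch^{p+1-r}$ around each value of $\bar u$ on the interval.
\end{thm}

\begin{proof}
All constants below are uniform on $\mathcal K$. Let $b_{ki}$ be the $i$-th column of $b_k$. Using the pseudoinverse of $[b_0\ \cdots\ b_{r-1}]$, write each $y\in\R^n$ as $y=\sum_{k<r}\sum_iy_{ki}b_{ki}$, where the coefficients are linear in $y$ and $|y_{ki}|\le C|y|$. Choose smooth functions $\eta_{ki}$ supported in $(\frac{i-1}m,\frac im)$ such that, for $0\le l<r$, the moment $\int\eta_{ki}(s)s^l/l!\,ds$ equals $1$ if $l=k$ and $0$ otherwise. Define
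\[
w_i^y(t)=\sum_{k<r}y_{ki}\,h^{-k-1}\eta_{ki}(t/h).
\]
Then $\|w^y\|_\infty\le Ch^{-r}|y|$. For a smooth function $\varphi$, Taylor's formula gives
\begin{equation}\label{eq:mom}
\int_0^hw_i^y\varphi\,dt=\sum_{k<r}y_{ki}\,\varphi^{(k)}(0)+O\big(h|y|\,\|\varphi\|_{C^r}\big).
\end{equation}
We restrict $y$ to the ball $|y|\le2|\delta|=O(h^{p+1})$. Since $p\ge r$, this gives $\|w^y\|_\infty=O(h^{p+1-r})=O(h)$. We claim that the response $\xi^y$ of~\eqref{eq:pull} to $w^y$ satisfies
\begin{equation}\label{eq:near}
\xi^y(h)=y+O(h|y|).
\end{equation}

For general dynamics, the right side of~\eqref{eq:pull} is $g(t)w+O(|w|^2+|w||\xi|)$, and $|\xi|\le Ch\|w\|_\infty$. By~\eqref{eq:mom},
\[
\xi^y(h)=y+O(h|y|)+O(h^{1-2r}|y|^2).
\]
Since $p\ge2r-1$, we have $h^{1-2r}|y|=O(h)$, and~\eqref{eq:near} follows.

For control affine dynamics, only the $i$-th input is corrected on $[\frac{i-1}mh,\frac imh]$. Apply Lemma~\ref{lem:goh} on this subinterval. There $\|W\|_\infty\le Ch^{1-r}|y|$, so $p\ge2r-3$ gives
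\[
Q\le Ch^{3-2r}|y|^2=O(h|y|).
\]
The final value of $W$ is $y_{0i}$, whose square is also $O(h|y|)$. Write $\xi_i=\xi^y(ih/m)$. By~\eqref{eq:goh}, and by~\eqref{eq:mom} with $\varphi=G_i(\cdot,\xi_{i-1})$,
\[
\xi_i=\xi_{i-1}+\sum_{k<r}y_{ki}b_{ki}+O\big(h|y|+|y||\xi_{i-1}|\big).
\]
Induction on $i$ gives $\xi_i=O(|y|)$, and summation over $i$ gives~\eqref{eq:near}.

For small $h$, the continuous map $y\mapsto\delta+y-\xi^y(h)$ therefore sends the ball $|y|\le2|\delta|$ into itself. By Brouwer's theorem it has a fixed point, at which $\xi^y(h)=\delta$.
\end{proof}

The disjoint supports are used in the control affine case. If two inputs were corrected simultaneously, their Lie bracket could contribute a term of size $h^{2-2r}|y|^2$, and the argument would lose one order.

\subsection{Necessity of the Order Conditions}

\begin{thm}\label{thm:nec}
Fix $r$, one of the two classes of dynamics in~\eqref{eq:nu}, and a collocation scheme of order $p<\nu$. There is a polynomial system in this class, with $U=[-1,1]$, for which the following holds. On every uniform mesh of $[0,1]$, the discrete solution with $\bar u=0$ that starts at the origin has controllability index $r$ at each step, and all of its envelopes are empty.

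Except in the control affine case with $r=2$, the same holds with $U=\R$, and every trajectory misses some node by at least $\frac3{16}h^p$ at the corresponding mesh time.
\end{thm}

\begin{proof}
Since $1\le p<\nu$, we have $r\ge2$. The quadrature rule is exact in degree $p-1$ and not in degree $p$. Hence there is a multiple $\psi$ of $t^p$ whose quadrature sum equals $\int\psi-h^{p+1}$ on every interval of length $h$. Consider
\[
\dot x_1=u,\qquad\dot x_i=x_{i-1}\quad(1<i<r),\qquad\dot x_r=x_{r-1}+v^2+\psi(t).
\]
We take $v=u$ for general dynamics, $v=x_1$ for control affine dynamics with $r\ge3$, and $v=0$ for control affine dynamics with $r=2$.

For $\bar u=0$, the components $x_1,\dots,x_{r-1}$ vanish at all nodes and stages. The linearization is a chain of $r$ integrators, so the index is $r$. A trajectory joining two adjacent nodes must satisfy
\begin{equation}\label{eq:need}
\int_{t_j}^{t_{j+1}}(x_{r-1}+v^2)\,dt=-h^{p+1}.
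\end{equation}
In the case $v=0$ we have $p=1$, and $|u|\le1$ bounds the integral below by $-h^2/2$. Thus~\eqref{eq:need} fails.

In the other two cases, $v$ is the $k$-th derivative of $x_{r-1}$, where $\nu=2k+1$. Consider any trajectory whose distance from $z_j$ at time $t_j$ is at most $\Delta$. Since $h\le1$, Taylor's formula gives
\[
\int_{t_j}^{t_{j+1}}x_{r-1}\,dt\ge-2h\Delta+\int_{t_j}^{t_{j+1}}\frac{(t_{j+1}-t)^k}{k!}\,v\,dt .
\]
Using $v^2+av\ge-a^2/4$ and $2k+1\ge p+1$, we get
\begin{equation}\label{eq:low}
\int_{t_j}^{t_{j+1}}(x_{r-1}+v^2)\,dt\ge-2h\Delta-\frac{h^{p+1}}4 .
\end{equation}
For $\Delta=0$ this contradicts~\eqref{eq:need}, whatever the size of the control.

Finally, let $\Delta$ be the largest distance from the trajectory to a node at its mesh time. Comparison of $x_r$ with the first and last nodes gives $\int_0^1(x_{r-1}+v^2)\,dt\le-h^p+2\Delta$. Summing~\eqref{eq:low} bounds the same integral below by $-2\Delta-h^p/4$. Hence $\Delta\ge\frac3{16}h^p$.
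\end{proof}

In these examples the uncorrected control $\bar u$ misses the nodes by at most $h^p$. Apart from the exceptional case, no correction improves on this by more than a constant factor.

\subsection{The Errors That a Single Input Can Absorb}

Let the dynamics be control affine with $m=1$ and $n\ge3$, and fix a step. Let $D$ be the vector of Lemma~\ref{lem:goh} for the system~\eqref{eq:pull} at $(t',\xi')=(0,0)$. For autonomous dynamics, $D=[f_1,[f_1,f_0]](z_j)$. We assume
\begin{equation}\label{eq:rank}
\det(b_0,\dots,b_{n-1})\ne0,\qquad\det(b_0,\dots,b_{n-2},D)\ne0 .
\end{equation}
The index is then $n$, and Theorem~\ref{thm:suff} covers $p\ge2n-3$. Let us therefore take $p\le2n-4$ and put $q=\lceil p/2\rceil\le n-2$. Let $L_k$ be the orthonormal Legendre polynomials on $[0,1]$, and set
\[
\mu_k=\int_0^1\frac{s^k}{k!}L_k(s)\,ds=\frac{k!}{(2k)!\sqrt{2k+1}},\qquad
\theta=\begin{cases}\mu_q&(p\text{ even}),\\0&(p\text{ odd}).\end{cases}
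\]
For $y\in\R^{q+1}$ and $X,K\in\R$, define
\[
\Lambda(y,X,K)=\sum_{k=0}^qy_kb_k+\theta Xb_{q+1}+\frac K2D,\qquad
\mathcal P_p=\{\Lambda(y,X,K):X^2\le K\}.
\]

\begin{thm}\label{thm:limit}
Assume~\eqref{eq:rank} and $1\le p\le2n-4$, and let $E$ be the principal error in~\eqref{eq:lte}.
\begin{enumerate}
\item[(i)] If $E\notin\mathcal P_p$, there is $\eta>0$ such that, for all small $h$, no control with $\|u-\bar u\|_\infty\le\eta/h$ steers $z_j$ to $z_{j+1}$. Hence, for every bounded $U$, the envelope is empty for all small $h$.
\item[(ii)] If $E$ is an interior point of $\mathcal P_p$, then for all small $h$ a smooth control with $\|u-\bar u\|_\infty=O(h^{p/2-1})$ steers $z_j$ to $z_{j+1}$. Hence, if $p\ge3$ and $\bar u(0)$ is interior to $U$, the envelope is nonempty for all small $h$.
\end{enumerate}
\end{thm}

\begin{proof}
We first rescale Lemma~\ref{lem:goh} on $[0,h]$. For $w=u-\bar u$, put
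\[
V(s)=h^{-p/2}W(hs),\qquad Y=h^{-p-1}W(h),\qquad X_k=-\int_0^1VL_k\,ds .
\]
With $\|\cdot\|$ the norm of $L^2(0,1)$, we have $Q=h^{p+1}\|V\|^2$ and $|X_k|\le\|V\|$. Define
\[
\beta_0=g(h),\qquad\beta_{k+1}=\frac1{\mu_kh^k}\int_0^1\dot g(hs)L_k(s)\,ds\quad(0\le k\le n-2).
\]
By Taylor's formula and orthogonality, $\beta_k=b_k+O(h)$, so these vectors form a basis for small $h$. Orthogonal projection onto the polynomials of degree at most $n-2$ gives
\[
\dot g(hs)=\sum_{k=0}^{n-2}\mu_kh^k\beta_{k+1}L_k(s)+O(h^{n-1})\qquad\text{in }L^2(0,1).
\]
Insert this into $\int_0^hwg=W(h)g(h)-\int_0^hW\dot g$. Since $n-1-p/2\ge1$, Lemma~\ref{lem:goh} becomes
\begin{equation}\label{eq:scaled}
\frac{\xi(h)}{h^{p+1}}=Y\beta_0+\sum_{k=0}^{n-2}\mu_kh^{k-p/2}X_k\beta_{k+1}+\frac{\|V\|^2}2D
+O\Big((h+\|W\|_\infty)(1+\|V\|^2+|Y|)\Big).
\end{equation}

(i) Suppose that the conclusion fails. Then there is a sequence of controls satisfying~\eqref{eq:target} with $h\to0$ and $\|W\|_\infty\to0$. Along it, the left side of~\eqref{eq:scaled} tends to $E$. Take coordinates in the basis $(\beta_k)$. The coordinate along $\beta_0$ gives $|Y|\le C(1+\|V\|^2)$. By~\eqref{eq:rank}, the coordinate of $D$ along $\beta_{n-1}$ stays away from zero. Since $h^{n-2-p/2}\le1$, that coordinate of~\eqref{eq:scaled} gives
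\[
\|V\|^2\le C(1+\|V\|)+o(1)(1+\|V\|^2).
\]
Thus $\|V\|$, $Y$ and all $X_k$ are bounded, and the remainder in~\eqref{eq:scaled} tends to zero. Along a subsequence, $\|V\|^2\to K$ and $X_q\to X$, with $X^2\le K$. Now $\mu_qh^{q-p/2}\to\theta$, and $h^{k-p/2}\to0$ for $k>q$. Passing to the limit in the coordinates along $\beta_{q+1},\dots,\beta_{n-1}$, we find
\[
E-\theta Xb_{q+1}-\frac K2D\in\operatorname{span}(b_0,\dots,b_q).
\]
This means $E\in\mathcal P_p$, a contradiction.

(ii) Since $\mathcal P_p$ has an interior point, $\Lambda$ is onto. A linear map sends the relative interior of a convex set onto the relative interior of its image~\cite[Theorem 6.6]{rockafellar}. Hence $E=\Lambda(y^0,X^0,K^0)$ for some point with $(X^0)^2<K^0$.

Choose $V_0,\dots,V_q\in C_c^\infty(0,1)$ such that, for $k,l\le q$, the moment $-\int V_kL_l$ equals $1$ if $k=l$ and $0$ otherwise. By density, we can take $V_q$ so close to $-L_q$ in $L^2$ that $(X^0)^2\|V_q\|^2<K^0$. Choose $V_\perp\in C_c^\infty(0,1)$ of norm one, orthogonal to $L_0,\dots,L_q$ and to $V_q$. Choose also a smooth $V_*$, orthogonal to $L_0,\dots,L_q$, with $V_*(0)=0$ and $V_*(1)=1$. For $(y,X,K)$ near $(y^0,X^0,K^0)$, define
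\[
V=h^{p/2+1}y_0V_*+\sum_{k<q}\frac{h^{p/2-k}}{\mu_k}\,y_{k+1}V_k+XV_q+\sqrt{K-X^2\|V_q\|^2}\;V_\perp
\]
and $w(t)=h^{p/2-1}V'(t/h)$.

All powers of $h$ in $V$ are positive. Consequently $V$ is bounded in $C^1$, $\|V\|^2\to K$, and $\|W\|_\infty\to0$. By~\eqref{eq:scaled}, $h^{-p-1}\xi(h)\to\Lambda(y,X,K)$ uniformly in the parameters. Let $\Lambda^+$ be a linear right inverse of $\Lambda$, and take $(y,X,K)=(y^0,X^0,K^0)+\Lambda^+e$ with $e$ in a small fixed closed ball about the origin. Then
\[
h^{-p-1}\big(\xi(h)-\delta\big)=e+o(1)
\]
uniformly on this ball, and the left side is continuous in $e$. By Brouwer's theorem it has a zero for all small $h$.
\end{proof}

Below, a property is called \emph{generic} if it holds outside a proper algebraic subset of the space of finitely many Taylor coefficients of $f_0$, $f_1$ and $\bar u$ at the step.

\begin{cor}\label{cor:generic}
Let a collocation scheme of order $p\le2n-7$ be applied to a single-input control affine system with $n$ states. Generically, for every bounded $U$, the envelope is empty for all sufficiently small $h$. This also holds within the class of autonomous systems.
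\end{cor}

\begin{proof}
If $p$ is odd, then $q\le n-3$ and $\theta=0$. If $p$ is even, then $q+1\le n-3$. In both cases $\mathcal P_p\subset\operatorname{span}(b_0,\dots,b_{n-3},D)$. Thus Theorem~\ref{thm:limit}(i) applies when~\eqref{eq:rank} holds and $\det(b_0,\dots,b_{n-3},D,E)\ne0$. The three determinants are polynomials in the Taylor coefficients. It remains to find one autonomous system at which none of them vanishes.

Take $z_j=0$, $\bar u=0$ and $f_0(z)=(1,z_1^p,0,\dots,0)$. The quadrature rule is not exact for $t^p$, so $E\ne0$, and $E$ does not depend on $f_1$. Choose a basis $b_0,\dots,b_{n-1}$ with $b_{n-2}=E$ and with $b_0$ not parallel to $f_0(0)$. We realize this basis, together with $D=b_{n-1}$, by a choice of $f_1$.

These vectors are values of Lie brackets, so we may compute in local coordinates $x$ centered at $z_j$ in which $f_0$ is the constant field $e_1$. Then $G(t,\xi)=f_1(\xi+te_1)$. Let $\lambda$ be a linear form with $\lambda(e_1)=0$ and $\lambda(b_0)=1$, and put
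\[
f_1(x)=\sum_{k<n}\frac{x_1^k}{k!}b_k-x_1\lambda(x)D' .
\]
Then $g^{(k)}(0)=b_k$ for $k<n$, and $D$ equals $D'$ plus a vector independent of $D'$. A suitable $D'$ gives $D=b_{n-1}$, and all three determinants are nonzero.
\end{proof}

\section{Mesh Refinement Algorithm and Its Termination}\label{sec:alg}

The refinement loop of~\cite{bae} yields an actual trajectory if it also rejects empty envelopes. We state this version on a fixed time horizon, with tolerance $\varepsilon>0$, assuming that the two tests in line 2 can be evaluated.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Solve the discretized problem on the current mesh.
\item Bisect each interval whose envelope is empty or enters the forbidden region to a depth greater than $\varepsilon$.
\item Stop if no interval was bisected. Otherwise return to line 1.
\end{enumerate}

For the trapezoidal rule, on the problems and initial meshes of Corollary~\ref{cor:never}, this loop never returns a solution. The results above give conditions under which it does.

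\begin{cor}\label{cor:alg}
Suppose that $|f|\le V_M$ for all states, all $u\in U$ and all times in the horizon. Suppose that line 1 always returns a solution whose nodes lie outside the forbidden region. Assume also that, on all intervals shorter than a fixed $h_1$, one of the following holds throughout the iteration:
\begin{enumerate}
\item[(a)] the steps lie in a fixed compact set with index at most $r$, the order is at least $\nu$, and the controls keep the margin of Theorem~\ref{thm:suff};
\item[(b)] the dynamics is~\eqref{eq:dubins}, the scheme is~\eqref{eq:quad} with a rule exact in degree $2d+2$, and the controls keep the margin of Theorem~\ref{thm:quad}.
\end{enumerate}
Then Algorithm 1 stops after finitely many iterations. An admissible trajectory passes through all returned nodes at the mesh times, and no such trajectory enters the forbidden region to a depth greater than $\varepsilon$.
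\end{cor}

\begin{proof}
By Theorem~\ref{thm:suff} or Theorem~\ref{thm:quad}, there is $h_2>0$ such that every interval shorter than $h_2$ has a nonempty envelope. As in~\cite{bae}, the envelope lies within $V_Mh$ of a node. Hence no interval shorter than $\min\{h_2,\varepsilon/V_M\}$ is ever bisected, and only finitely many bisections occur. At termination, choose one connecting trajectory on each interval and concatenate them. Every trajectory through the nodes lies in the union of the envelopes.
\end{proof}

\section{Illustrative Examples}\label{sec:demo}

\subsection{The Fixed-Wing Vehicle}

The vehicle of~\cite{bae} has speed $300$ m/s and lateral acceleration at most $100$ m/s$^2$, so its turning radius is $900$ m. By Theorem~\ref{thm:trap}, a trapezoidal interval lasting at most $3\pi\approx9.4$ s has an empty envelope whenever the average of its two nodal accelerations is $50$ m/s$^2$ or more in magnitude. We do not claim that the simulation reported in~\cite{bae} reaches this level. The description of the boundary of the envelope given there is also unaffected.

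This example allows a comparison of Sections~\ref{sec:dubins} and~\ref{sec:order}. For $\gamma_j=0$ and a constant control $\bar u\ne0$, in the coordinates $(\operatorname{Re}\alpha,\operatorname{Im}\alpha,\gamma)$,
\[
b_0=(0,0,1),\qquad b_1=(0,-1,0),\qquad b_2=(\bar u,0,0),\qquad D=(-1,0,0).
\]
Thus $r=\nu=3$, and $\mathcal P_2$ is the half-space in which the first coordinate is at most $\bar u^2/24$. The principal error of the trapezoidal rule has first coordinate $-\bar u^2/12$. Theorem~\ref{thm:limit}(ii) therefore gives a bounded correction, and Theorem~\ref{thm:trap} shows that the correction cannot tend to zero.

For the Hermite--Simpson scheme, $p=4$, and Theorem~\ref{thm:suff} asks for a margin of order $h^2$. A margin of this order is needed. Indeed, with constant control the scaled chord is $H(2+\cos\phi)/3$, and the upper bound in~\eqref{eq:chord} requires
\[
\rho\le\frac{\phi(1-\cos\phi)}{3(\phi-\sin\phi)}=1-\frac{\phi^2}{30}+O(\phi^4).
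\]

\subsection{Common Collocation Schemes}

Table~\ref{tab:schemes} lists the consequences for control affine dynamics on short intervals, under the hypotheses of the results cited.

\begin{table}[ht]
\centering
\caption{Reachability of the nodes for common schemes}\label{tab:schemes}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & Order & Reachable & Generically unreachable, one input\\
 & & (Theorem~\ref{thm:suff}) & (Corollary~\ref{cor:generic})\\
\hline
Trapezoidal & $2$ & $r\le2$ & $n\ge5$\\
Hermite--Simpson & $4$ & $r\le3$ & $n\ge6$\\
Gauss, $s$ stages & $2s$ & $r\le s+1$ & $n\ge s+4$\\
\hline
\end{tabular}
\end{table}

By Theorem~\ref{thm:nec}, the bounds on $r$ cannot be increased. For a single input, two state dimensions lie between the last two columns. There, under~\eqref{eq:rank}, the set $\mathcal P_p$ has interior points, and Theorem~\ref{thm:limit} applies according to the position of the principal error.

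\section{Conclusion}\label{sec:concl}

The envelope between two nodes of a direct method can be empty on arbitrarily fine meshes. For curvature bounded paths of prescribed length, short trapezoidal intervals have an empty envelope beyond about $48\%$ of the curvature bound. A quadrature rule exact in degree $2d+2$ recovers the whole range up to a margin of order $h^2$. For compact families of steps with controllability index at most $r$, the order that guarantees reachable nodes is $\max\{r,2r-3\}$ for control affine dynamics and $2r-1$ in general, and both values are sharp among collocation schemes.

The general results are asymptotic, and we have not computed their constants. They do not cover steps of infinite controllability index, or control polynomials whose coefficients grow under refinement, as happens near a jump. Theorem~\ref{thm:quad} covers both situations for curvature bounded paths only. Theorem~\ref{thm:limit} leaves open the case in which the principal error lies on the boundary of $\mathcal P_p$.

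\end{document}
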